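# A Short Proof of Ultimate Boundedness for Neuro-Adaptive Formation Control with Time-Delay, Under Confinement or High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short stability proof for the neuro-adaptive formation controller of Aryankia and Selmic. The distance errors, the tracking error and the neural network (NN) weights are treated as stable filters of a single signal, the velocity error. No Lyapunov–Krasovskii functional or NN approximation property is needed. Uniform ultimate boundedness (UUB) is proved for all gains admitted by the original theorem, under the standing hypotheses of its proof: the motion stays in the compact set on which the controller is specified, and the singular-value condition on the rigidity matrix holds along it. For positive definite input matrices, small initial distance errors, a small dead zone and a sufficiently large damping gain, confinement is proved rather than assumed, and the singular-value condition is needed only initially. An exact example shows that the original statement is false if it is read without the confinement hypothesis.

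**Index Terms:** Delay systems, formation control, graph rigidity, neural networks, ultimate boundedness.

## I. Introduction

Distance-based formation control gives a group of agents a prescribed shape by regulating the edge lengths of a rigid graph. Single- and double-integrator agents are treated in [2]. Disturbed single integrators are studied in [3] through input-to-state stability and prescribed performance. In [4], funnel controllers are designed for unknown higher-order dynamics without state delay.

Aryankia and Selmic [1] consider second-order agents with unknown nonlinearities, disturbances and state time-delay. Their main result [1, Theorem 3] asserts UUB of the distance errors and of the NN weight estimation errors. Its proof adds four energy terms, including a delay integral, and removes the cross terms by Young's inequality, NN approximation and trace identities. We know of no other proof for this controller; [3] and [4] concern different control laws.

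In this paper, the controller of [1] is kept and analyzed as a cascade. Dominating the input of a stable subsystem by high gain on a compact set is a classical idea of semiglobal stabilization [5]. The closest formation control argument is in [4], where bounds on a velocity-level error yield bounds on the other signals. The leakage in the tuning law is the σ-modification of [6], and treating adaptation as a perturbation of a fixed controller is in the spirit of [7]. The contributions are:

(i) UUB is obtained from three scalar inequalities, for all gains and input matrices admitted in [1]. As in [1], the motion is assumed to remain where the controller is specified and the singular-value condition holds.

(ii) One more inequality proves global existence, confinement and preservation of rigidity. It requires positive definite input matrices, the singular-value condition at the initial time, small initial distance errors, a small dead zone and large damping.

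(iii) An example shows that neither the positivity nor the large damping in (ii) can be omitted. In particular, the unconditional reading of [1, Theorem 3] is false, and it is not claimed here.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be the graph of a minimally and infinitesimally rigid planar framework with $N$ vertices and edge lengths $d_{ij}>0$. Thus $G$ is connected and $|E|=2N-3$. For $p=(p_1,\dots,p_N)$, put

$$p_{ij}=p_i-p_j,\qquad e_{ij}=\|p_{ij}\|-d_{ij},\qquad \beta=(e_{ij})_{(i,j)\in E}.$$

When neighbors do not coincide, the normalized rigidity matrix is $\bar R_p=\partial\beta/\partial p$. Its smallest singular value $\underline\sigma(p)=\lambda_{\min}(\bar R_p\bar R_p^T)^{1/2}$ is continuous and invariant under rigid motions.

The $(i,j)$ entry of $\bar R_py$ is $p_{ij}^T(y_i-y_j)/\|p_{ij}\|$, and $\sum_{i<j}\|y_i-y_j\|^2\le N\|y\|^2$. Hence

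$$\bar R_p(\mathbf 1_N\otimes c)=0\quad(c\in\mathbb R^2),\qquad \|\bar R_p\|\le\sqrt N. \tag{1}$$

The following lemma is needed only for contribution (ii). It adapts the usual proof that infinitesimal rigidity implies rigidity [8].

**Lemma 1.** For each $\sigma_0>0$ there is $r_0\in(0,\frac12\min d_{ij}]$ such that every continuous path $p(t)$ with $\underline\sigma(p(0))\ge\sigma_0$ and $\|\beta(p(t))\|\le r_0$ for all $t$ satisfies $\underline\sigma(p(t))\ge\sigma_0/2$ for all $t$.

*Proof:* Let $\pi$ translate and rotate a configuration so that $p_1=0$ and a fixed neighbor of vertex 1 lies on the positive horizontal axis. Such pinned configurations have $2N-3$ coordinates. Since $G$ is connected, those with $\|\beta\|\le\frac12\min d_{ij}$ form a compact set $X$.

Where $\underline\sigma>0$, the identity $\beta=\beta\circ\pi$ shows that the square Jacobian of $\beta$ in pinned coordinates is onto, hence invertible. By the inverse function theorem, the compact set $Z=\{p\in X:\beta=0,\ \underline\sigma\ge\sigma_0/2\}$ is discrete, hence finite.

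Choose $\sigma_1\in(\sigma_0/2,\sigma_0)\setminus\underline\sigma(Z)$. Then $\beta$ has no zero on the compact set $X\cap\{\underline\sigma=\sigma_1\}$, so $\|\beta\|>r_0$ there if $r_0$ is small. The path $\pi(p(t))$ therefore cannot cross the level $\sigma_1$. ∎

### B. Problem Formulation

With $x_i=(p_i,v_i)\in\mathbb R^4$, the agents obey

$$\dot p_i=v_i,\qquad \dot v_i=f_i(x_i)+g_i(x_i)u_i+h_i(x_i(t-\tau_i))+w_i(x_i,t). \tag{2}$$

Agent 1 follows a target with position $p_r$ and velocity $v_r$, and the tracking error is $e_r=p_r-p_1$. The functions in (2), and their bounds below, are continuous in the state, and $w_i$ is measurable in $t$. The assumptions are those of [1].

**Assumption 1.** Each $g_i$ is symmetric, and either $g_i\succeq\underline g_iI$ or $g_i\preceq-\underline g_iI$, where $\underline g_i>0$ is constant.

**Assumption 2.** $\|h_i(x_i)\|\le\Upsilon_i(x_i)$ for a known function $\Upsilon_i$.

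**Assumption 3.** $\|w_i(x_i,t)\|\le\rho_i(x_i)$ for some smooth positive function $\rho_i$.

**Assumption 4.** The delays satisfy $0\le\tau_i\le\tau_M$.

**Assumption 5.** The signals $p_r,v_r,\dot v_r$ are bounded, and $e_r,\dot e_r,v_r$ are available to all agents.

Let $\hat W_i$ be the NN weight matrix of agent $i$. The initial set $\Omega_0$ consists of the continuous histories on $[-\tau_M,0]$ and initial weights with

$$|e_{ij}(0)|\le\frac{\sqrt\delta}{|E|},\quad p_{ij}(0)\ne0\quad((i,j)\in E),\qquad \sup_{[-\tau_M,0]}\|x_i\|\le M,\quad \|\hat W_i(0)\|_F\le M.$$

The constant $M$ is arbitrary. It makes explicit the boundedness of the initial set, which [1] takes to be compact. A signal is UUB if it is bounded uniformly over $\Omega_0$ and lies in a fixed ball after a time that is also uniform over $\Omega_0$.

## III. Formation Control of Second-Order Nonlinear Systems

### A. Control Algorithm

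For $k_v,k_r>0$, define

$$z=\bar R_p^T\beta,\qquad \nu_i=-k_vz_i+v_r+k_re_r,\qquad s_i=v_i-\nu_i,$$

$$\gamma_i=-k_v\dot z_i+k_r\dot e_r-b\,\mathrm{sgn}(s_i).$$

Let $\varphi_i=\varphi_i(s_i,x_i)$ be the vector of radial basis functions. We use only that it is continuous and bounded, $\|\varphi_i\|\le\bar\varphi$.

The controller [1, (15)–(18)] sets $u_i=0$ in the dead zone $\|s_i\|<o_i$, where $o_i>0$. Outside the dead zone, after collecting the multiples of $s_i$, it reads

$$u_i=-\frac{A_is_i+\psi_i}{\underline g_i},\qquad \psi_i=\hat W_i^T\varphi_i\pm(\gamma_i-z_i), \tag{3}$$

$$A_i=\Gamma_i+\frac{k_c}{2}+\frac{1}{2\|s_i\|^2}\Big(\Upsilon_i^2(x_i)+\Gamma_i\int_{t-\tau_M}^t\Upsilon_i^2(x_i(\zeta))\,d\zeta\Big).$$

The upper sign appears in [1, (15)] and the lower sign in the proof [1, (20)]. Everything below holds for both. The tuning law is

$$\dot{\hat W}_i=-\Pi_i\kappa_i\hat W_i+\Pi_i\varphi_is_i^T. \tag{4}$$

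The estimation error is $\tilde W_i=W_i-\hat W_i$, where the ideal weights are constant and $\|W_i\|_F\le W_M$.

With $\Gamma_i,\Pi_i>0$ and $\underline\Gamma=\min_i\Gamma_i$, the gain conditions of [1] are

$$\Pi_i\kappa_i\ge\underline\Gamma,\qquad k_c\ge\underline\Gamma,\qquad b\ge\sqrt{2N}\|\dot v_r\|_\infty, \tag{5}$$

together with the singular-value condition $\underline\sigma(p)\ge\sigma_0:=\underline\Gamma/(2k_v)$.

In [1], the control law and the NN approximation are specified only on a compact set, on which $\|s_i\|\le\bar S$ [1, (15), (32)]. The proof there works inside this set and applies the singular-value condition at every time. Its standing hypotheses therefore imply

$$m(t):=\max_i\|s_i(t)\|\le\bar S,\qquad \underline\sigma(p(t))\ge\sigma_0/2. \tag{H}$$

To be able to ask whether (H) holds, we use formula (3) for all $\|s_i\|\ge o_i$.

### B. Closed-Loop Dynamics

As in [1], solutions are taken in the sense of Filippov. We use the standard fact that a system with a measurable, locally bounded right-hand side has local Filippov solutions, which can be continued while they stay in a compact subset of its domain [9, §7]. This applies on $\{p_{ij}\neq0,\ (i,j)\in E\}$ by the method of steps, with the integrals in $A_i$ as additional states. Where $\|s_i\|>o_i$, the only effect on agent $i$ is that $\mathrm{sgn}(0)$ ranges over $[-1,1]$.

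Substituting $v=\nu+s$ into $\dot\beta=\bar R_pv$ and $\dot e_r=v_r-v_1$, and using (1), gives

$$\dot\beta=-k_v\bar R_p\bar R_p^T\beta+\bar R_ps,\qquad \dot e_r=-k_re_r+k_vz_1-s_1. \tag{6}$$

The unknown dynamics, the delay and the control input do not appear in (4) or (6). The proof rests on this observation.

## IV. Main Result

Define the following constants, none of which depends on $k_c$ or $o_i$:

$$\lambda=\frac{k_v\sigma_0^2}{4},\qquad \theta=\frac{\lambda}{2k_v\sqrt N},\qquad \alpha=\min\Big\{\frac\lambda2,k_r,\underline\Gamma\Big\},\qquad C=N+\theta+\bar\varphi\sum_i\Pi_i,$$

and $S_0=\sup_{\Omega_0}m(0)<\infty$. Let

$$Y=\|\beta\|+\theta\|e_r\|+\sum_i\|\hat W_i\|_F .$$

Since $|e_{ij}|\le Y$, $\|e_r\|\le Y/\theta$ and $\|\tilde W_i\|_F\le W_M+Y$, it suffices to prove that $Y$ is UUB.

### A. Stability Analysis

**Theorem 1.** Consider (2)–(4) under Assumptions 1–5, with gains satisfying (5) and initial data in $\Omega_0$.

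(a) On any interval $[0,T)$ on which a solution satisfies (H),

$$Y(t)\le e^{-\alpha t}Y(0)+C\bar S/\alpha. \tag{7}$$

Hence, for solutions satisfying (H) for all $t\ge0$, the distance errors, the weight estimation errors and the tracking error are UUB.

(b) Let every $g_i$ be positive definite, let $\sqrt\delta\le r_0/2$ with $r_0$ from Lemma 1, and fix any $\bar S>S_0$. There are $\varepsilon_*,C'>0$, independent of $k_c$ and $o_i$ and depending on $w_i$ only through $\rho_i$, with the following property. If

$$\varepsilon:=1/k_c+\max_io_i\le\varepsilon_*,$$

then every maximal solution with $\underline\sigma(p(0))\ge\sigma_0$ exists and satisfies (H) for all $t\ge0$. Moreover, $\|p_{ij}\|\ge d_{ij}/2$ on every edge, and

$$Y(t)\le e^{-\alpha t}Y(0)+C'\varepsilon. \tag{8}$$

*Proof:* If $y$ is absolutely continuous, so is $\|y\|$. Almost everywhere, its derivative is $\langle y,\dot y\rangle/\|y\|$ where $y\ne0$ and zero where $y=0$. All differential inequalities below hold almost everywhere.

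(a) By (H), $k_v\bar R_p\bar R_p^T\succeq\lambda I$. Thus (1), (4), (5) and (6) give

$$\begin{aligned}
\tfrac{d}{dt}\|\beta\|&\le-\lambda\|\beta\|+Nm,\\
\tfrac{d}{dt}\|e_r\|&\le-k_r\|e_r\|+k_v\sqrt N\|\beta\|+m,\\
\tfrac{d}{dt}\|\hat W_i\|_F&\le-\underline\Gamma\|\hat W_i\|_F+\Pi_i\bar\varphi\,m.
\end{aligned} \tag{9}$$

Adding these, with weight $\theta$ on the second, yields

$$\dot Y\le-\alpha Y+Cm. \tag{10}$$

Since $m\le\bar S$, integration gives (7). As $Y(0)$ is bounded on $\Omega_0$, UUB follows.

(b) Initially $m\le S_0$ and $\|\beta\|\le r_0/2$. Let $[0,T)$ be the largest interval on which the solution exists with $m<\bar S$ and $\|\beta\|<r_0$. On this interval $\|p_{ij}\|\ge d_{ij}/2$, and (H) holds by Lemma 1.

Part (a) therefore bounds $e_r$ and $\hat W_i$. This bounds $p_1=p_r-e_r$, then every $p_i$ by connectivity, and also $v_i=s_i+\nu_i$. Each delayed state is an earlier state or belongs to the initial history, so it is bounded too. Since the edge lengths stay away from zero, $\dot z_i$, $\dot\nu_i$ and $\psi_i$ are bounded. Consequently,

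$$\Delta_i:=f_i+h_i(x_i(t-\tau_i))+w_i-\dot\nu_i-g_i\psi_i/\underline g_i$$

satisfies $\|\Delta_i\|\le L$ on $[0,T)$. The constant $L$ is independent of $k_c$, $o_i$, $T$ and the solution, because all the preceding bounds are.

Put $a=\underline\Gamma+k_c/2$. Where $\|s_i\|>o_i$, we have $\dot s_i=-A_i(g_i/\underline g_i)s_i+\Delta_i$ with $A_i\ge a$ and $g_i/\underline g_i\succeq I$. Hence

$$\tfrac{d}{dt}\|s_i\|\le-a\|s_i\|+L\qquad\text{where }\|s_i\|>o_i. \tag{11}$$

Let $\mu=\max\{L/a,\max_io_i\}$. The function $\|s_i\|-S_0e^{-at}-\mu$ starts negative and, by (11), has nonpositive derivative wherever it is positive. It is therefore never positive, so

$$m(t)\le S_0e^{-at}+\mu\qquad(0\le t<T). \tag{12}$$

Inserting (12) into the first line of (9) and into (10), and integrating, gives

$$\|\beta(t)\|\le\frac{r_0}{2}+N\Big(\frac{S_0}{a}+\frac\mu\lambda\Big),\qquad Y(t)\le e^{-\alpha t}Y(0)+C\Big(\frac{S_0}{a}+\frac\mu\alpha\Big). \tag{13}$$

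Now $1/a\le2\varepsilon$ and $\mu\le(1+2L)\varepsilon$. Choose $\varepsilon_*$ so small that $\varepsilon\le\varepsilon_*$ implies $S_0+\mu<\bar S$ and $N(S_0/a+\mu/\lambda)<r_0/2$.

If $T$ were finite, the solution would continue past $T$, since it is bounded and neighbors stay apart. By (12) and (13), both strict inequalities defining $T$ would persist, which is a contradiction. So $T=\infty$, and (13) gives (8). ∎

**Discussion 1.** Part (a) is the conclusion of [1, Theorem 3] under the standing hypotheses of its proof, for all of its gains and either sign of $g_i$. Part (b) establishes (H) itself. Its ultimate radius for the distance errors tends to zero with $\varepsilon$, whereas the radius given by [1, (26)] is at least $\sqrt{N/\underline\Gamma}$. The intermediate estimates [1, (25), (26)] are neither used nor asserted here.

**Remark 1.** The passage from (21) to (24) in [1] cancels terms as though $g_i=\underline g_iI$, and it does not estimate the motion inside the dead zone. Inequality (11) needs no cancellation, and (12) covers the dead zone. If some $g_i$ is known to be negative definite, part (b) holds with the same proof after $u_i$ is replaced by $-u_i$.

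**Remark 2.** The bounds on $p_i$ and $v_i$ in part (b) already follow from the first two lines of (9), which do not involve the network. A compact approximation set can therefore be fixed first, the network second, and $k_c$ and $o_i$ last.

## V. An Exact Example

Here we construct a diverging solution that meets all the printed conditions of [1, Theorem 3].

**Example 1.** Let $q_1,q_2,q_3$ be planar unit vectors with zero sum. The desired formation is the triangle with $d_{ij}=\sqrt3$, and the target is $p_r\equiv q_1$. Take $k_v=k_r=b=\Gamma_i=\Pi_i=\underline g_i=1$, any $k_c\ge1$ and any $o_i\in(0,1)$. With $a=1+k_c/2$ and $\chi\in\{1,-1\}$, let

$$g_i=\chi I,\qquad f_i=(1+\chi)av_i,\qquad h_i=0,\qquad \Upsilon_i=0,\qquad \rho_i=18\sqrt{1+\|v_i\|^2}.$$

Choose any network, however accurate for these data, and take $\kappa_i=\max\{1,\bar\varphi^2\}$ and $\hat W_i(0)=0$.

Consider the expanding motion

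$$p_i(t)=(1+\ell(t))q_i,\qquad \ell(t)=(e^{at}-1)/a,\qquad v_i(t)=e^{at}q_i,$$

with a constant initial history. Along it,

$$e_{ij}=\sqrt3\,\ell,\qquad z_i=3\ell q_i,\qquad \nu_i=-\ell(3q_i+q_1).$$

Since $q_i^Ts_i\ge e^{at}+2\ell\ge1$, no agent enters its dead zone.

As $\ell\le e^{at}$, we have $\|s_i\|\le5e^{at}$. The solution of (4) then satisfies $\|\hat W_i^T\varphi_i\|\le5\bar\varphi^2e^{at}/\kappa_i\le5e^{at}$. By (3), $u_i=-av_i+\omega_i(t)$, where $\omega_i=a\nu_i-\psi_i$ and

$$\|\omega_i\|\le\|a\nu_i\|+\|\hat W_i^T\varphi_i\|+\|\gamma_i\|+\|z_i\|\le\big(4+5+(4+\sqrt2)+3\big)e^{at}\le18e^{at}.$$

Define the disturbance $w_i(x_i,t)=-\chi e^{-at}\omega_i(t)\|v_i\|$, which satisfies Assumption 3. Along the motion,

$$f_i+g_iu_i+w_i=av_i=\dot v_i,$$

so the motion solves the closed loop.

Its initial distance errors vanish, so it starts in $\Omega_0$ for every $\delta>0$ and $M\ge\sqrt2$. The matrix $\bar R_p\bar R_p^T$ has diagonal entries $2$ and off-diagonal entries $1/2$, so $\underline\sigma=\sqrt{3/2}>\sigma_0$ at all times. Assumptions 1–5 and the conditions (5) also hold. Nevertheless, $e_{ij}(t)\to\infty$.

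With $\chi=1$, every $k_c\ge1$ fails for some plant with $g_i=I$, so the threshold in Theorem 1(b) must depend on the plant. With $\chi=-1$, the data $f_i,g_i,h_i,\rho_i$ do not depend on $k_c$, and every $k_c\ge1$ fails for some admissible disturbance. Thus positive definiteness cannot be dropped either.

## VI. Conclusion

Under the standing hypotheses of [1], ultimate boundedness of the distance and weight errors has been derived from three first-order inequalities. For positive definite input matrices, small initial distance errors, a small dead zone and large damping, a fourth inequality proves confinement, with the singular-value condition required only initially. An exact solution shows that the original gain conditions alone do not ensure confinement. Whether the approximation ability of the network can provably lower the required damping is left open.
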